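# A Linear-Time Algorithm for Nonlinear Complementarity Problems with Monotone Stages of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a path-following algorithm for variational inequalities on a box whose map is a known monotone linear term plus $N$ monotone elements. Each element involves at most $d$ variables, is bounded by $L$, and is accessible only through its values. For fixed $d$, the algorithm reduces the Minty gap to $\epsilon$ with $O(N\log(NL/\epsilon))$ element evaluations, which is optimal. When the elements and the linear term are coupled in stages of fixed dimension, the total number of real arithmetic operations has the same order. Corresponding upper bounds follow for the nonlinear complementarity problem, given a Lipschitz constant and a bound on a solution. No scaled Lipschitz, self-concordance, or nondegeneracy condition is needed.

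## 1 Introduction

The monotone nonlinear complementarity problem (NCP) asks for $x,y\in\mathbb R^n$ with

$$y=f(x),\qquad (x,y)\ge0,\qquad x^Ty=0,\tag{1}$$

where $(x'-x)^T(f(x')-f(x))\ge0$ on the nonnegative orthant. We study the cost of solving (1) when $f$ is assembled from many small pieces:

$$f(x)=Mx+\sum_{e=1}^N E_e^Tf_e(E_ex).\tag{2}$$

Here $M$ is positive semidefinite, $E_e$ extracts a set $S_e$ of at most $d$ variables, and each *element* $f_e$ is monotone. The optimality conditions of convex and convex–concave optimal control problems have this form, with one element for each time stage.

Wright and Ralph [19] gave an infeasible-interior-point algorithm for (1), built on the framework of Kojima, Noma, and Yoshise [10]. Their theory for nonlinear $f$ gives global convergence and a local rate, but no bound on the total work. Their large test problems are linear and stagewise. An iteration then costs $O(N)$, and they observed that the number of iterations grew slowly with $N$. This raises the question whether nonlinear stagewise problems can be solved, in the worst case, with $O(N)$ work for each digit of accuracy.

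Polynomial bounds for interior-point methods on (1) have relied on a scaled Lipschitz condition [1, 15] or on compatibility of $f$ with a barrier [13]. Cutting-plane methods [12] avoid such conditions, but their bounds involve at least order $n\log(1/\epsilon)$ evaluations of all of $f$, which is quadratic in $N$.

More is known for minimization. Dong, Lee, and Ye [5] solve linear programs of small treewidth, and convex programs with small blocks and small treewidth, in randomized time that is linear up to polylogarithmic factors. Gu, Song, and Zhang [9] treat quadratic programs. Dong, Jiang, Lee, Padmanabhan, and Ye [4] minimize a sum of low-dimensional convex functions with a nearly linear number of subgradient calls, at a polynomial cost in arithmetic. These methods use barriers for convex sets and epigraphs, which a general monotone element does not supply.

We answer the question affirmatively for maps of the form (2). Our basic problem is the variational inequality on a box, with elements bounded by $L$ and accuracy measured by the Minty gap. For fixed $d$, we prove the following.

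- For arbitrary $M$ and arbitrary sets $S_e$, a deterministic algorithm needs $O(N\log(NL/\epsilon))$ element evaluations (Theorem 4.4). No algorithm improves on this order for the class (Theorem 4.5).
- If the coupling is stagewise of fixed dimension, or more generally has a given hierarchy of fixed width, the entire arithmetic cost has the same order (Theorem 5.2).

A randomized variant is polynomial in $d$ and the width, at the price of one more logarithm. For Lipschitz maps, Theorem 6.1 transfers the upper bounds to (1). The linear operation count improves on [5] for fixed width even when the elements are subgradients, although the bounds in [4, 5] depend much more favorably on the dimensions.

In place of a barrier, we give each element a moving coordinate system in which its graph is that of a nonexpansive map. We keep the Gaussian least-squares affine fit to this map close to zero. The main estimate, Lemma 3.1, shows that correcting the fit is a contraction with a constant independent of the element.

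Several ingredients are borrowed. The coordinates are Minty's [11]. They underlie splitting methods such as Spingarn's [18], and Pereira and Goulart [14] use them to relate splitting to interior-point methods. The Gaussian fit is statistical linearization [17], and forcing it to vanish resembles the divergence-free condition in approximate message passing [16]. Control of local errors by a potential comes from Cohen, Lee, and Song [3]. Lazy updates on dyadic time windows over an elimination tree appear in [5].

Section 2 defines the algorithm, and Section 3 proves convergence. Evaluations are counted in Section 4 and arithmetic operations in Section 5. Section 6 returns to (1).

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $C$ for absolute constants. The vector $\xi$ is standard Gaussian. An *operation* is an exact real arithmetic operation, comparison, or square root. The randomized variant also draws random bits.

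## 2 The Algorithm

Let $Q=[-1,1]^n$ and $Q_e=E_eQ$. We seek $x\in Q$ for which the Minty gap

$$\operatorname{gap}(x)=\sup_{x'\in Q}f(x')^T(x-x')$$

is at most $\epsilon$. The following assumption is in force through Section 5.

**Assumption 1** *The map $f$ has the form (2), where $M$ is known and positive semidefinite but not necessarily symmetric. The sets $S_e$ cover $\{1,\dots,n\}$ and have sizes $d_e\le d$. Each $f_e$ is monotone on $Q_e$ with $|f_e|\le L$, and $0<\epsilon\le L$.*

Continuity is not assumed. We set $\Lambda=\log_2(2NdL/\epsilon)$.

Let $\Gamma_e$ be a maximal monotone set containing all pairs $(x,f_e(x)+v)$ with $x\in Q_e$ and $v$ normal to $Q_e$ at $x$. Since $v$ can be arbitrarily long, every $(x,y)\in\Gamma_e$ has $x\in Q_e$.

For $z=(x,y)$, write $[z]=x^Ty$. A *frame* for element $e$ is a triple $(z,U,\sigma)$, where $z\in\mathbb R^{2d_e}$, $\sigma>0$, and $U$ is a square matrix with

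$$[U(a,b)]=|a|^2-|b|^2\qquad\text{for all }a,b\in\mathbb R^{d_e}.$$

The point $z+\sigma U(a,b)$ has coordinates $(a,b)$. Two points are monotonically related exactly when their coordinates satisfy $|b-b'|\le|a-a'|$. By Minty's theorem [11], $\Gamma_e$ is therefore the graph $b=c(a)$ of a nonexpansive map defined on all of $\mathbb R^{d_e}$. The *residual* of the frame is

$$R=\Pi c,\qquad\text{where}\quad \Pi\phi=\big(\mathbb E\,\phi(\xi),\ \mathbb E\,\phi(\xi)\xi^T\big).$$

Pairs consisting of a vector and a matrix are measured in the norm

$$\|(k,X)\|^2=\tfrac32|k|^2+|X|^2.$$

For a family of such pairs, we sum the squares over $e$.

Small residuals define our neighborhood of the central path. For example, if the graph is the normal cone of the half-line $x\ge0$, frames with $R=0$ have their origins on the classical hyperbola $x\cdot(-y)=2\sigma^2/\pi$.

Frames near a *base* $(\bar z,\bar U,\bar\sigma)$ are parametrized by $\theta=(h,k,X,s)$:

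$$z=\bar z+\bar\sigma\bar U(h,k),\quad U=\bar U(I-Z/2)^{-1}(I+Z/2),\quad \sigma=(1-s)\bar\sigma,\qquad Z=\begin{bmatrix}0&X^T\\X&0\end{bmatrix}.\tag{3}$$

The Cayley factor preserves $|a|^2-|b|^2$, so (3) is a frame when $\theta$ is small. We put $|\theta|^2=|h|^2+|k|^2+|X|^2+ds^2$.

All elements share $\bar\sigma$ and $s$. Their origins always satisfy

$$z_e=(E_ex,y_e),\qquad Mx+\sum_eE_e^Ty_e=0.\tag{4}$$

To preserve (4) when increments $k_e$ are prescribed, we find $h_e$, $\Delta x$, and $\Delta y_e$ with

$$\bar U_e(h_e,k_e)=(E_e\Delta x,\Delta y_e),\qquad M\Delta x+\sum_eE_e^T\Delta y_e=0.\tag{5}$$

Write $U_{ij}$ for the four blocks of $\bar U_e$. Since $h^TU_{11}^TU_{21}h=|h|^2$, the block $U_{11}$ is invertible and $J_e=U_{21}U_{11}^{-1}$ is positive definite. Thus (5) reduces to the nonsingular system

$$\Big(M+\sum_eE_e^TJ_eE_e\Big)\Delta x=-\sum_eE_e^T(U_{22}-J_eU_{12})k_e.\tag{6}$$

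Moreover, (5) gives $\sum_e(|h_e|^2-|k_e|^2)=-\Delta x^TM\Delta x$, so

$$\sum_e|h_e|^2\le\sum_e|k_e|^2.\tag{7}$$

The algorithm uses the absolute constant $\delta$ of Lemma 3.1, an integer $p\ge16$, and the parameters

$$\kappa=10^{-4},\qquad \tau=\frac{\kappa\delta}{p},\qquad \tau_m=\frac{\tau}{40m^2},\qquad \alpha=2^{-J}\delta\sqrt N,\qquad \Delta s=\frac{\alpha}{40\sqrt{Nd}}.$$

Here $J$ is the smallest positive integer for which $\alpha\le\tau N^{-1/p}/16$. Define

$$g(R)=1-\|R\|^2/\delta^2,\qquad G(R)=g(R)^{-p-1}R/\delta,\qquad \Psi=\sum_eg(R_e)^{-p}.$$

The true residuals $R_e$ are not available. Each element stores an estimate $\tilde R_e$, and we write $\tilde g_e=g(\tilde R_e)$ and $\tilde G_e=G(\tilde R_e)$.

We start from $x=0$, $z_e=0$, $\tilde R_e=0$, $\theta_e=0$, and

$$\sigma^2=4L/\tau,\qquad U_e(a,b)=\big(\eta(a+b)/\sigma,\ \sigma(a-b)/\eta\big).\tag{8}$$

The constant $\eta\approx0.74$ is defined by $\mathbb P(|2\eta\xi_1|\le1)=\frac12$.

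The work is divided into *phases* of $2^J$ steps. For $1\le m\le J$, a *window of level $m$* is a time interval $(j2^{J-m},(j+1)2^{J-m}]$ within a phase. An element is *untouched* in a window if it is not refreshed strictly between the two endpoints.

> **while** $2Nd\sigma^2>\epsilon$
> &emsp; $\bar\sigma\leftarrow\sigma$; $s\leftarrow0$;
> &emsp; **for** $t=1,\dots,2^J$
> &emsp;&emsp; **step**;
> &emsp;&emsp; **if** $t=2^J$, **then** select every element;
> &emsp;&emsp; **else**, for each window ending at $t$, of level $m$ say, select the untouched elements whose $\theta_e$ has changed over the window by at least $\tau_m\tilde g_e$;
> &emsp;&emsp; **refresh** the selected elements;
> &emsp; **end for**
> **end while**; **return** $x$.

The two procedures are as follows.

> **step**:
> &emsp; set $u=\alpha\tilde G/\max(\|\tilde G\|,\sqrt N)$, and write $u_e=(k_e,X_e)$;
> &emsp; solve (5);
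> &emsp; $x\leftarrow x+\bar\sigma\Delta x$, and $\theta_e\leftarrow\theta_e+(h_e,k_e,X_e,\Delta s)$ for all $e$.

> **refresh**$(e)$:
> &emsp; $(\bar z_e,\bar U_e)\leftarrow(z_e,U_e)$; $\theta_e\leftarrow(0,0,0,s)$;
> &emsp; replace $\tilde R_e$ by an estimate of $R_e$ with error at most $\tau\tilde g_e/8$.

A refresh does not change the frame, and it is the only place where $f_e$ is evaluated. Between two refreshes of $e$, all increments $X_e$ are multiples of one matrix. As written, a step visits every element. Section 5 shows how to avoid this.

## 3 Global Convergence

We assume in this section that every refresh attains its stated accuracy. The first lemma describes how the residual responds to a change of frame. What matters is that the first two coefficients in (9) sum to less than 1.

**Lemma 3.1** *There is an absolute constant $\delta\in(0,1/12]$ with the following property. Let $|\theta_0|,|\theta_1|\le\delta$, let their matrix components be multiples of one matrix, and let $\|R(\theta_0)\|\le\delta$. If $\theta_1-\theta_0=(h,k,X,s)$, then*

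$$\|R(\theta_1)-R(\theta_0)+(k,X)\|\le0.88\|(h,X)\|+0.02\|(k,X)\|+2\sqrt d\,|s|.\tag{9}$$

*In particular, $\|R(\theta_1)-R(\theta_0)\|\le5|\theta_1-\theta_0|$.*

*Proof.* Follow the segment $\theta_t=\theta_0+t(\theta_1-\theta_0)$. By differentiating (3), we find that the coordinates of a fixed point of $\mathbb R^{2d_e}$ obey

$$\dot a=-(h'+X'^Tb-s'a),\qquad \dot b=-(k'+X'a-s'b),\tag{10}$$

where

$$(h',k')=\frac{U_t^{-1}\bar U(h,k)}{1-s_t},\qquad X'=(I-X_tX_t^T/4)^{-1}X,\qquad s'=\frac{s}{1-s_t}.$$

The formula for $X'$ uses the fact that $X_t$ and $X$ are multiples of one matrix. The quantities $(h',k')$, $X'$, and $s'$ differ from $(h,k)$, $X$, and $s$ by relative errors of at most $C\delta$.

Let $c_t$ be the nonexpansive map in frame $\theta_t$. From (10) and nonexpansiveness, $c_t(a)$ is Lipschitz in $t$, with a constant that grows at most linearly in $|a|$. It is therefore differentiable at almost every $(t,a)$, and we may differentiate under the expectation. Applying the chain rule to $b(t)=c_t(a(t))$ gives, for almost every $t$,

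$$\dot R+(k',X')=\Pi(Dc\,v)+s'R,\qquad v=h'+X'^Tc(\xi)-s'\xi.\tag{11}$$

Write $R=(r,P)$ and $c=r+P\xi+c_2$. Then $c_2$ contains only Hermite terms of degree at least two, and $P=\mathbb E\,Dc$ by Gaussian integration by parts. A Hermite term of degree $j$ contributes $j$ times its mean square to the mean square of the derivative. Since $Dc$ has operator norm at most 1, it follows that

$$\mathbb E|X'^Tc_2|^2\le\tfrac12\mathbb E|X'^TDc|^2\le\tfrac12|X'|^2.$$

Put $(k_0,X_0)=\Pi\big(Dc\,(h'+X'^Tc_2)\big)$. Bessel's inequality and $\mathbb E\,c_2=0$ give

$$|k_0|^2+|X_0|^2\le|h'|^2+\tfrac12|X'|^2.$$

Also $k_0=Ph'+\mathbb E[Dc\,X'^Tc_2]$, so $|k_0|\le\|R\||h'|+|X'|/\sqrt2$. Adding $\frac12|k_0|^2$ to the last display and using Minkowski's inequality, we obtain

$$\|(k_0,X_0)\|\le\big(|h'|^2+\tfrac34|X'|^2\big)^{1/2}+\frac{\|R\||h'|}{\sqrt2}\le\Big(\frac{\sqrt3}2+\frac{\|R\|}{\sqrt3}\Big)\|(h',X')\|.$$

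The rest of $v$ is $X'^T(r+P\xi)-s'\xi$, whose $L^2$ norm is at most $|X'|\|R\|+\sqrt d\,|s'|$. Since $\|\Pi\phi\|\le\sqrt{3/2}\,\|\phi\|_{L^2}$, equation (11) yields

$$\|\dot R+(k',X')\|\le\Big(\frac{\sqrt3}2+2\|R\|\Big)\|(h',X')\|+\Big(\frac54\sqrt d+\|R\|\Big)|s'|.\tag{12}$$

As long as $\|R\|\le1$, this gives $\|\dot R\|\le C\delta$. For small $\delta$, continuity then shows that $\|R\|\le C\delta$ on the whole segment. Now integrate (12) and remove the primes. Because $\sqrt3/2<0.88$, inequality (9) holds when $\delta$ is small enough. The last claim follows from the triangle inequality. ∎

The next lemma shows that a small residual places the origin close to the graph and inside the box.

**Lemma 3.2** *If $\|R\|\le1/12$, then for every $a$,*

$$|c(a)|\le|a|+2\sqrt d,\qquad |a|^2-|c(a)|^2\ge\tfrac12|a|-2d.\tag{13}$$

*Moreover, the first component of the origin $z$ is interior to $Q_e$.*

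*Proof.* Let $\bar c(h)=\mathbb E\,c(\xi+h)$. Jensen's inequality and nonexpansiveness give

$$|c(a)-\bar c(h)|^2\le|a-h|^2+d.\tag{14}$$

Taking $h=0$, we get $|c(a)|\le|a|+\sqrt d+\frac1{12}$.

We have $(\bar c(0),D\bar c(0))=R$, and $D^2\bar c(h)[v,v]=\mathbb E[(\xi^Tv)Dc(\xi+h)v]$ has norm at most $|v|^2$. Hence $|\bar c(h)|\le\frac1{12}+\frac1{24}+\frac18=\frac14$ when $|h|=\frac12$. Choose such an $h$ in the direction of $a$. Then (14) gives

$$|a|^2-|c(a)|^2\ge|a|-\tfrac12|c(a)|-d-\tfrac14\ge\tfrac12|a|-2d.$$

Finally, let $v\ne0$ be normal to $Q_e$ at $x'$, and consider the graph points $z_\lambda=(x',f_e(x')+\lambda v)$ for $\lambda\ge0$. By the first inequality in (13), their $a$-coordinates grow linearly in $\lambda$. By the second, $[z_\lambda-z]\to+\infty$. Thus $v^T(x'-x)>0$, where $x$ is the first component of $z$. This holds for every facet, so $x$ is interior. ∎

The following elementary estimate lets us use $\tilde R_e$ in place of $R_e$. It is proved in the appendix.

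**Lemma 3.3** *If $\tilde g=g(\tilde R)>0$ and $\|R-\tilde R\|\le\tau\tilde g$, then $g(R)>0$ and*

$$(1+4\kappa)^{-1}\le(g(R)/\tilde g)^p\le1+4\kappa,\qquad \|G(R)-G(\tilde R)\|\le6\kappa\big(\|G(\tilde R)\|+1\big).$$

**Lemma 3.4** *Before and after every step, and for every $e$,*

$$\tilde g_e>0,\qquad\|R_e-\tilde R_e\|\le\tau\tilde g_e,\qquad \Psi\le2pN,\qquad \sum_e\tilde g_e^{-p}\le3pN.\tag{15}$$

*The increments $\Delta\theta_e$ in one step satisfy $\sum_e|\Delta\theta_e|^2\le4\alpha^2$.*

*Proof.* The last claim follows from (7), $\|u\|\le\alpha$, and the value of $\Delta s$. By Lemma 3.3, the first three inequalities in (15) imply the fourth. The fourth implies $\tilde g_e\ge N^{-1/p}/2$. We prove the first three by induction.

*Initial frames.* Put $\lambda=\eta^2/\sigma^2$. In the frame (8) we have $2\eta a=x+\lambda y$ and $b=x/\eta-a$. Let $x_0$ be the projection of $2\eta a$ on $Q_e$. The resolvent $(I+\lambda\Gamma_e)^{-1}$ is nonexpansive and maps $2\eta a+\lambda f_e(x_0)$ to $x_0$. Hence $c(a)$ is within $\eta L/\sigma^2$ of $c_0(a)=x_0/\eta-a$. The choice of $\eta$ makes $\Pi c_0=0$. Therefore $\|R_e\|\le L/\sigma^2=\tau/4$, and (15) holds. We regard this as the first refresh.

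*A refresh.* The frames and $\Psi$ do not change. The new estimate is within $\frac98\tau\tilde g_e$ of the old one, so $\tilde g_e$ decreases by at most a factor of 2. The new error is thus at most $\tau\tilde g_e/4$, with the new value of $\tilde g_e$.

*Drift since the last refresh.* Just before a step, the time elapsed since the last refresh of $e$ is a disjoint union of windows, with at most two of each level. Element $e$ was untouched in each of these and was not selected. Its parameter has therefore changed by at most $2\sum_m\tau_m\tilde g_e\le\tau\tilde g_e/10$. Since $\sqrt d\,s\le\delta/40$ throughout a phase, $|\theta_e|\le\delta$ both before and after the step. Lemma 3.1 applies and gives $\|R_e-\tilde R_e\|\le\frac34\tau\tilde g_e$ before the step.

*The step.* Apply (9) to each element, sum the squares, and use (7). The change $\Delta R$ in the residuals satisfies

$$\|\Delta R+u\|\le0.9\alpha+2\sqrt{Nd}\,\Delta s=0.95\alpha.\tag{16}$$

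In particular, $\|\Delta R\|\le2\alpha\le\tau\tilde g_e/4$ for every $e$. So $\|R_e-\tilde R_e\|\le\tau\tilde g_e$ on the whole segment between the old and new residuals.

Suppose that $\|\tilde G\|\ge\sqrt N$. For some $R'$ on that segment, the change in $\Psi$ is $(2p/\delta)\langle G(R'),\Delta R\rangle$. Lemma 3.3 gives $\|G(R')-\tilde G\|\le12\kappa\|\tilde G\|$. By (16),

$$\langle G(R'),\Delta R\rangle\le(-1+0.95+24\kappa)\,\alpha\|\tilde G\|<0,$$

so $\Psi$ decreases.

Suppose instead that $\|\tilde G\|<\sqrt N$. By convexity,

$$\tilde g_e^{-p}\le1+p(1-\tilde g_e)\tilde g_e^{-p-1}\le1+p\|\tilde G_e\|^2.$$

Lemma 3.3 now bounds the new value of $\Psi$ by $(1+4\kappa)(1+p)N\le2pN$. ∎

We can now state the convergence result.

**Theorem 3.5** *Suppose that Assumption 1 holds and that every refresh attains its stated accuracy. Then the iterates are interior to $Q$. The algorithm stops after $O(\sqrt d\,(\Lambda+\log p))$ phases, each of $O(pN^{1/2+1/p})$ steps, and its output satisfies $\operatorname{gap}(x)\le\epsilon$.*

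*Proof.* Each phase multiplies $\sigma$ by $1-\delta/(40\sqrt d)$. This gives the number of phases, and the definition of $J$ gives the number of steps.

By Lemma 3.4, $\|R_e\|<\delta$ throughout, so Lemma 3.2 applies and $x$ is interior. For $x'\in Q$, put $z_e'=(E_ex',f_e(E_ex'))$. From (13) and (4),

$$-2Nd\sigma^2\le\sum_e[z_e'-z_e]=(x'-x)^Tf(x')-(x'-x)^TM(x'-x).$$

Since $M$ is positive semidefinite, $\operatorname{gap}(x)\le2Nd\sigma^2$. ∎

## 4 The Number of Evaluations

Computing $c(a)$ amounts to solving a small monotone inclusion that may be very badly conditioned. Inequality (13) makes the cost independent of the conditioning, and in particular of $L$ and $\sigma$. The proof is in the appendix.

**Lemma 4.1** *Suppose that $\|R\|\le1/12$ and $0<\zeta\le1$. Then $c(a)$ can be computed to accuracy $\zeta$ with a number of evaluations of $f_e$ and of operations that is polynomial in $d$ and $\log((2+|a|)/\zeta)$.*

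**Lemma 4.2** *Under the same hypotheses, $R$ can be computed to accuracy $\zeta$*

*(i) deterministically, with $C_d\,\zeta^{-(2d+1)}$ evaluations and operations, where $C_d$ depends only on $d$;*

*(ii) with failure probability at most $\chi$, with $d^{O(1)}\zeta^{-8}\log(2/\chi)$ evaluations and operations.*

*Proof.* Let $a$ have independent coordinates, each a sum of $K$ random signs divided by $\sqrt K$. Tusnády's inequality [2] provides a coupling with $|a_i-\xi_i|\le(2+\xi_i^2/4)/\sqrt K$. By nonexpansiveness and (13), replacing $\xi$ by $a$ in the definition of $R$ causes an error of at most $Cd/\sqrt K$. Choose $K=O(d^2/\zeta^2)$ to make this at most $\zeta/4$.

We have $|a|\le\sqrt{Kd}$. Using Lemma 4.1, each value $(c(a),c(a)a^T)$ can be computed within $\zeta/4$ at a cost polynomial in $d$ and $\log(2/\zeta)$.

For (i), sum over the at most $(K+1)^d$ possible values of $a$ with their binomial weights. For (ii), average independent samples. Their entries are $O(Kd)$, so by Hoeffding's inequality $d^{O(1)}\zeta^{-6}\log(2/\chi)$ samples suffice. Each sample costs $d^{O(1)}\zeta^{-2}$. ∎

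We next show that short windows select few elements. For a window of level $m$, call a set $B$ of untouched elements *heavy* if

$$\sum_{e\in B}|\Delta\theta_e|^2/\tilde g_e^2\ge\tau_m^2,$$

where $\Delta\theta_e$ now denotes the change over the window. An element is selected by the window only if it forms a heavy set by itself.

**Lemma 4.3** *Put $\nu_m=p^2N2^{-4m/3}$. In a window of level $m$, any family of disjoint heavy sets has $O(\nu_m)$ members, and $O(\nu_m)$ elements are refreshed strictly inside the window.*

*Proof.* By (15), at most $3pN2^{-mp/4}$ elements have $\tilde g_e<2^{-m/4}$. This bounds the number of sets that contain such an element.

Every other heavy set has $\sum_{e\in B}|\Delta\theta_e|^2\ge\tau_m^22^{-m/2}$. By Lemma 3.4 and the triangle inequality, the sum of $|\Delta\theta_e|^2$ over all untouched elements is at most $(2\alpha2^{J-m})^2\le N4^{-m}$. The number of these sets is therefore at most $N2^{-3m/2}/\tau_m^2=O(\nu_m)$.

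A refresh strictly inside the window is caused by a proper subwindow. There are $2^{m'-m}$ subwindows of level $m'$, and $\sum_{m'>m}2^{m'-m}\nu_{m'}=O(\nu_m)$. ∎

**Theorem 4.4** *Suppose that Assumption 1 holds.*

*(i) With $p=16d+8$ and deterministic estimates, the algorithm finds $x\in Q$ with $\operatorname{gap}(x)\le\epsilon$ using $O(N\Lambda)$ element evaluations. The implied constant depends only on $d$.*

*(ii) With $p=64$ and randomized estimates, it does so with probability at least $1-\chi$ using $d^{O(1)}N\Lambda\log(2N\Lambda/\chi)$ element evaluations.*

*In each case the same bound covers all operations spent on refreshes. The remaining work is polynomial in $N$, $d$, and $\Lambda$.*

*Proof.* By Lemma 4.2, a refresh costs at most $A\tilde g_e^{-r}$, where $r=2d+1$ in case (i), $r=8$ in case (ii), and $A$ is the same for all refreshes. In both cases $p=8r$.

Let $F$ be the set selected by a window of level $m$. Hölder's inequality, (15), and Lemma 4.3 give

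$$\sum_{e\in F}\tilde g_e^{-r}\le|F|^{7/8}(3pN)^{1/8}=O(p^2N2^{-7m/6}).$$

A phase has $2^m$ windows of level $m$, and $\sum_m2^{-m/6}$ converges. The final refresh of all elements contributes $O(pN)$ in the same way. Hence the refreshes in one phase cost $O(Ap^2N)$. Theorem 3.5 now gives (i).

As long as all estimates are accurate, there are $O(N\sqrt d\,\Lambda)$ refreshes in case (ii). Divide the failure probability $\chi$ equally among them, and stop the algorithm if it exceeds its budget. This gives (ii).

The remaining work consists of the systems (6) and the selection tests. ∎

The order in (i) cannot be improved. The proof is the usual counting argument for bisection; a related bound for convex sums appears in [4].

**Theorem 4.5** *Suppose that an algorithm, possibly randomized, makes at most $T$ element evaluations and attains $\operatorname{gap}(x)\le\epsilon$ with probability at least $\frac12$ on every problem satisfying Assumption 1 with $d=1$ and $M=0$. Then*

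$$T\ge N\log_2\frac{NL}{3\epsilon}-1.$$

*Proof.* Take $n=N$ and $S_e=\{e\}$, and draw $t$ uniformly from $Q$. Let $f_e(x_e)=L$ for $x_e\ge t_e$ and $f_e(x_e)=-L$ otherwise. Then $\operatorname{gap}(x)=L\sum_e|x_e-t_e|$.

Once its random choices are fixed, the algorithm has at most $2^T$ possible outputs. Each is acceptable with probability at most $(\epsilon/L)^N/N!\le(3\epsilon/(NL))^N$. ∎

## 5 Stagewise Problems

We now show that the linear algebra also has linear cost when the coupling is narrow. For a set $B$ of elements, let $\partial B$ be the set of variables that occur both in an element of $B$ and in an element outside $B$.

**Assumption 2** *The linear term is given as $M=\sum_eE_e^TM_eE_e$, where the individual $M_e$ need not be semidefinite. We are given a binary tree whose leaves are the elements, and we identify each node with the set $B$ of leaves below it. The sets $\partial B$ are given and have size at most $w$, where $w\ge d$. Each node has at most two thirds as many leaves as its grandparent.*

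In a stagewise problem, the variables form consecutive groups of size at most $n_0$, and both $f_e$ and $M_e$ involve only groups $e$ and $e+1$. Repeatedly halving the horizon gives Assumption 2 with $d=w=2n_0$.

**Lemma 5.1** *Under Assumptions 1 and 2, a phase can be carried out in $O(p^2w^3N)$ operations, apart from the computation of the estimates $\tilde R_e$.*

*Proof.* Let $\gamma$ be the sum of the multipliers $\alpha/\max(\|\tilde G\|,\sqrt N)$ over the steps taken so far in the phase. For each node put

$$\pi_B=(x_{\partial B}/\bar\sigma,\ \gamma,\ s).$$

The equations of (6) indexed by variables that occur only in $B$ involve only elements of $B$. Their principal submatrix is positive definite. Their right-hand side is the increment of $\gamma$ times a vector that changes only when an element of $B$ is refreshed. Consequently, while no element of $B$ is refreshed, the changes in all variables and parameters $\theta_e$ belonging to $B$ are fixed linear functions of the change in $\pi_B$.

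*Stored data.* Node $B$ stores:

- the Schur complement on $\partial B$ of its elements' contribution to (6), including the right-hand side;
- the affine maps from $\pi_B$ to $\pi_{B'}$ for its children $B'$, or to $\theta_e$ if $B$ is a leaf;
- the quadratic form $W_B$ with $W_B(\Delta\pi_B)=\sum_{e\in B}|\Delta\theta_e|^2/\tilde g_e^2$;
- the sum of $\|\tilde G_e\|^2$ over $B$, and the time at which the node was last built.

These data follow from those of the children by block elimination in $O(w^3)$ operations. The pivot blocks are nonsingular, being Schur complements of positive definite matrices. The constant terms of the affine maps are fixed by the current values of $\pi_B$ and $\pi_{B'}$.

*Steps and refreshes.* At the root, $\pi_B=(\gamma,s)$. A step updates only these two numbers and costs $O(1)$. The values $\pi_B$ on any subtree containing the root can be recovered from the top down at a cost of $O(w^2)$ per node.

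To refresh a set of elements, recover these values at their ancestors and at the children of those ancestors. Then rebuild the ancestors from the bottom up. We make new copies of the rebuilt nodes, so that old versions of the tree remain available [6]. At the start of each window we save the current root and $(\gamma,s)$.

*Selection.* At the end of a window of level $m$, descend through the saved and current trees together. This gives the change $\Delta\pi_B$ at each node visited. *Expand* a node if it was rebuilt strictly inside the window, or otherwise if $W_B(\Delta\pi_B)\ge\tau_m^2$. Visit only the children of expanded nodes. Every ancestor of a heavy leaf is expanded, so this search finds all elements that the window selects.

The minimal expanded nodes are disjoint. Each is either a heavy set or a leaf refreshed inside the window. By Lemma 4.3, there are $O(\nu_m)$ of them.

*Cost.* Nested nodes with sizes in an interval $[K,3K/2)$ form chains of length at most two, so there are at most $2N/K$ nodes with sizes in that interval. Summing a geometric series, we find $O(N4^{-m})$ nodes with at least $4^m$ leaves. Each minimal expanded node has $O(m)$ ancestors with fewer leaves. Hence $O(m\nu_m)$ nodes are expanded.

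The search and the subsequent rebuilding therefore cost $O(w^3(1+m\nu_m))$. Summing over all windows gives

$$O\Big(w^3\sum_{m=1}^J2^m(1+m\nu_m)\Big)=O(w^32^J+w^3p^2N)=O(p^2w^3N).$$

At the end of the phase, recovering $x$ and rebuilding the whole tree cost $O(w^3N)$. ∎

Combining this lemma with Theorems 3.5 and 4.4 gives our main result.

**Theorem 5.2** *Suppose that Assumptions 1 and 2 hold.*

*(i) For fixed $w$, a deterministic algorithm finds $x\in Q$ with $\operatorname{gap}(x)\le\epsilon$ using*

$$O\big(N\log(2NL/\epsilon)\big)$$

*element evaluations and operations in total.*

*(ii) For arbitrary $w$, a randomized algorithm does so with probability at least $1-\chi$ using $w^{O(1)}N\Lambda\log(2N\Lambda/\chi)$ element evaluations and operations.*

The problems in Theorem 4.5 satisfy Assumption 2 with $w=1$, so the order in (i) is optimal.

## 6 Complementarity Problems

As in [10, 19], the outcome for (1) is either an approximate solution or a certificate that a given region contains no solution.

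**Theorem 6.1** *Let $f$ have the form (2), with $M$ positive semidefinite, the sets $S_e$ covering all variables, and each $f_e$ monotone on the nonnegative orthant. Let $L,\rho\ge1\ge\epsilon>0$. Suppose that $\|M\|_2\le L$ and that, on $[0,2\rho]^n$, the map $f$ is $L$-Lipschitz and each element is bounded by $L$. Then one can either find $(x,y)\ge0$ with*

$$x^Ty\le\epsilon,\qquad\|y-f(x)\|_1\le\epsilon,\tag{17}$$

*or conclude that (1) has no solution with $\|x\|_\infty\le\rho$.*

*The evaluation bounds of Theorem 4.4 apply with $\Lambda=\log_2(2NdL\rho/\epsilon)$. Under Assumption 2, so do the bounds on total work in Theorem 5.2. In particular, for fixed $w$ the cost is $O(N\log(2NL\rho/\epsilon))$.*

*Proof.* Map $[0,2\rho]^n$ affinely onto $Q$, and absorb the resulting constant term into the elements. Solve to a Minty gap of $\epsilon'=\epsilon^2/(16nL\rho^2)$. These changes affect $\Lambda$ by only a constant factor.

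Let $x$ be the result, let $x'$ be any point of the box, and put $t=\epsilon/(8nL\rho^2)$. Testing the gap at $x+t(x'-x)$ gives

$$f(x)^T(x-x')\le\epsilon'/t+4tnL\rho^2=\epsilon.$$

Set $y=\max(f(x),0)$ and $v=y-f(x)\ge0$. Maximizing over $x'$, we obtain

$$x^Tf(x)+2\rho\|v\|_1\le\epsilon.\tag{18}$$

Since $x^Tv\le2\rho\|v\|_1$, it follows that $x^Ty\le\epsilon$.

Suppose that (1) has a solution $x^*$ with $\|x^*\|_\infty\le\rho$. Monotonicity gives $(x-x^*)^Tf(x)\ge(x-x^*)^Tf(x^*)\ge0$. Hence $x^Tf(x)\ge-\rho\|v\|_1$, and (18) yields $\|v\|_1\le\epsilon$. If this last inequality fails, no such solution exists. ∎

A free variable can be written as the difference of two nonnegative variables. This preserves monotonicity and at most doubles $d$ and $w$. Theorem 6.1 therefore covers the mixed stagewise problems tested in [19], including those with hard constraints. It also covers their nonlinear counterparts with linear dynamics, convex–concave stage costs, and convex stage constraints, provided that the data have Lipschitz derivatives on the box.

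Nonsmooth convex minimization is covered directly by Theorem 5.2. Suppose that $M=0$ and that $f_e$ is a subgradient selection of a convex function $F_e$, and put $F(x)=\sum_eF_e(E_ex)$. Integration along the segment from $x$ to a minimizer gives, for any $t\in(0,1)$,

$$F(x)-\min_QF\le\operatorname{gap}(x)\ln(1/t)+2tNL\sqrt d.$$

An objective error of $\epsilon$ is thus attained within the same order of work.

## 7 Conclusions

For sums of monotone elements of fixed size, the evaluation complexity has the same order as that of $N$ independent bisections. For stages of fixed dimension, the arithmetic complexity has this order too. Neither smoothness nor conditioning enters the bounds for the Minty gap.

Three limitations remain. First, we need each nonlinear element to be monotone. This is stronger than monotonicity of the sum; Griewank and Toint [7] show that a convex partially separable function need not have a decomposition into convex elements. We have not proved a linear bound for all monotone maps with banded Jacobian. Second, the operation counts assume exact real arithmetic. Third, the constants are large, and the deterministic ones grow at least exponentially with $d$. We have not implemented the method and make no claim about its practical speed.

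## Appendix

**Proof of Lemma 3.3.** Write $g=g(R)$ and $\tilde G=G(\tilde R)$. Since $\|R\|+\|\tilde R\|\le3\delta$, we have $|g-\tilde g|\le3\kappa\tilde g/p$. As $p\ge16$, both $(g/\tilde g)^{\pm p}$ and $(g/\tilde g)^{\pm(p+1)}$ lie within $4\kappa$ of 1. This proves the first claim and gives

$$\|G(R)-\tilde G\|\le4\kappa\|\tilde G\|+(1+4\kappa)\kappa\,\tilde g^{-p}/p.$$

If $\|\tilde R\|\ge\delta/p$, then $\tilde g^{-p}/p\le\|\tilde G\|$. Otherwise $\tilde g^{-p}\le(1-p^{-2})^{-p}\le2$, so $\tilde g^{-p}/p\le1$. The second claim follows in both cases. ∎

**Proof of Lemma 4.1.** Let the frame be $(z,U,\sigma)$, with $z=(x_0,y_0)$. The form $[\,\cdot\,]$ vanishes on $\{0\}\times\mathbb R^{d_e}$. The preimage of this subspace under $U$ is therefore $\{(u,Ou):u\in\mathbb R^{d_e}\}$ for an orthogonal matrix $O$. Thus $U_{11}+U_{12}O=0$. The block $U_{12}$ is invertible because $[U(0,b)]=-|b|^2$, so $O$ is computable.

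Fix $a$, and define

$$(x(\beta),y(\beta))=z+\sigma U(a,Oa+\beta),\qquad\text{so that}\quad x(\beta)=x_0+\sigma U_{12}\beta.$$

It suffices to approximate $\beta^*=c(a)-Oa$.

For any graph point $(x(\beta),y)\in\Gamma_e$, put $\phi=U_{12}^T(y-y(\beta))/\sigma$. This point has coordinates $(a+u,\,O(a+u)+\beta)$ for some $u$. Polarizing the defining identity for $U$ shows that $\phi=-2Ou$. Nonexpansiveness relative to $(a,c(a))$ then gives

$$\phi^T(\beta-\beta^*)\ge|\beta-\beta^*|^2.\tag{19}$$

The second inequality in (13), applied at $a+u$, gives

$$\phi^T\beta-2(Oa)^T\beta-|\beta|^2\ge\tfrac14|\phi|-\tfrac12|a|-2d.$$

With $K=2|a|^2+4d$, it follows that

$$\phi^T\beta\ge\tfrac14|\phi|-K.\tag{20}$$

Let $D=\{\beta:|\beta|\le K,\ x(\beta)\in Q_e\}$. By (13), $\beta^*\in D$. At a point of a facet of $Q_e$, add an arbitrarily long normal vector to $y$ in (20). This shows that the corresponding halfspace in $\beta$ contains the ball of radius $\frac14$ about 0. Hence $D$ contains that ball.

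Put $\omega=\zeta^2/(30K)$ and $\omega'=\omega^2/(32K)$. Run the central-cut ellipsoid method [8], or bisection if $d_e=1$, from the ball of radius $K$.

- At a center outside $D$, cut with a violated constraint.
- At a center $\beta_i\in D$, evaluate $y=f_e(x(\beta_i))$, form $\phi_i$, and keep the halfspace $\phi_i^T(\beta_i-\beta)\ge0$. If $\phi_i=0$, then $\beta_i=\beta^*$ by (19), and we stop.

Below, $i$ and $j$ range over centers of the second kind. After $O(d^2\log(K/\omega'))$ iterations, the ellipsoid has smaller volume than a ball of radius $\omega'/8$.

For any $\beta\in D$, the ball of radius $\omega'/8$ about $(1-\omega')\beta$ lies in $D$. Some point of this ball has been removed, necessarily by a cut of the second kind. For that cut, (20) gives

$$0>(1-\omega')\phi_i^T(\beta_i-\beta)+\omega'\phi_i^T\beta_i-\tfrac18\omega'|\phi_i|\ge(1-\omega')\phi_i^T(\beta_i-\beta)-\omega'K.$$

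We conclude that

$$\text{for every }\beta\in D\text{ there is an }i\text{ with }\ \phi_i^T(\beta_i-\beta)\le2K\omega'.\tag{21}$$

It remains to identify a good center. We return a $\beta_j$ that minimizes

$$V_j=\max_i\Big\{\tfrac14|\beta_i-\beta_j|^2-\phi_i^T\big(\beta_i-(1-\omega)\beta_j\big)\Big\}.$$

By (21) at $\beta^*$ and (19), some $j$ has $|\beta_j-\beta^*|\le\omega/4$. For this $j$ and every $i$, inequalities (19) and (20) give

$$\begin{aligned}\phi_i^T\big(\beta_i-(1-\omega)\beta_j\big)&=(1-\omega)\phi_i^T(\beta_i-\beta^*)+\omega\phi_i^T\beta_i+(1-\omega)\phi_i^T(\beta^*-\beta_j)\\&\ge\tfrac12|\beta_i-\beta^*|^2-K\omega.\end{aligned}$$

Since $\frac14|\beta_i-\beta_j|^2\le\frac12|\beta_i-\beta^*|^2+\omega^2/32$, this index has $V_j\le2K\omega$. The minimizing index satisfies the same bound.

Now let $j$ be the minimizing index, and apply (21) at the midpoint of $(1-\omega)\beta_j$ and $\beta^*$. Together with (19) and $V_j\le2K\omega$, this gives an $i$ for which

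$$\tfrac14|\beta_i-\beta_j|^2+|\beta_i-\beta^*|^2\le2K\omega+4K\omega'\le6K\omega.$$

By the triangle and Cauchy–Schwarz inequalities, $|\beta_j-\beta^*|^2\le30K\omega=\zeta^2$. The work is polynomial in $d$ and the number of ellipsoid iterations. ∎

## References

[1] E. D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Mathematical Programming, 84 (1999), pp. 375–399.

[2] J. Bretagnolle and P. Massart, *Hungarian constructions from the nonasymptotic viewpoint*, Annals of Probability, 17 (1989), pp. 239–256.

[3] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, arXiv:1810.07896, 2018.

[4] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[5] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path*, arXiv:2011.05365, 2021.

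[6] J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan, *Making data structures persistent*, Journal of Computer and System Sciences, 38 (1989), pp. 86–124.

[7] A. Griewank and Ph. L. Toint, *On the existence of convex decompositions of partially separable functions*, Mathematical Programming, 28 (1984), pp. 25–49.

[8] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[9] Y. Gu, Z. Song, and L. Zhang, *A nearly-linear time algorithm for structured support vector machines*, arXiv:2307.07735, 2023.

[10] M. Kojima, T. Noma, and A. Yoshise, *Global convergence in infeasible-interior-point algorithms*, Mathematical Programming, 65 (1994), pp. 43–72.

[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal, 29 (1962), pp. 341–346.

[12] A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Mathematics of Operations Research, 35 (2010), pp. 52–78.

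[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[14] G. B. Pereira and P. J. Goulart, *A unified view of operator splitting and interior-point methods*, arXiv:2611.31084, 2026.

[15] F. A. Potra and Y. Ye, *Interior-point methods for nonlinear complementarity problems*, Journal of Optimization Theory and Applications, 88 (1996), pp. 617–642.

[16] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, IEEE Transactions on Information Theory, 65 (2019), pp. 6664–6684.

[17] J. B. Roberts and P. D. Spanos, *Random Vibration and Statistical Linearization*, Wiley, Chichester, 1990.

[18] J. E. Spingarn, *Partial inverse of a monotone operator*, Applied Mathematics and Optimization, 10 (1983), pp. 247–265.

[19] S. Wright and D. Ralph, *A superlinear infeasible-interior-point algorithm for monotone complementarity problems*, Mathematics of Operations Research, 21 (1996), pp. 815–838.
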